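# An optimal inertial method and lower bounds for a class of general quasi variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study general quasi variational inequalities in Hilbert space in which $I-g$ is a $q$-contraction. The increments of $g-\rho T$ and of the projection onto the moving set are bounded by those of $g$ and of the argument, with constants $t$ and $s$. Under the sharp solvability condition $t^2+s^2/(1-q)^2<1$, we find the best dimension-free linear rate per evaluation that a deterministic method can guarantee on this class. For $s=0$ it is $(q+t)/(1+qt)$. It is attained by an explicit projection method whose inertia acts on $u-g(u)$. Deterministic methods that see only the projection residual, such as the four-step inertial method of Noor, Noor and Mohsen, are exponentially slower in the worst case. For $s=0$ and $t=q\to1$, they need at least a constant times $\exp\big(\pi^2/(2\sqrt{1-q^2})\big)$ evaluations to halve the error, while the new method needs polynomially many in $1/(1-q)$. An exponential gap also occurs when both $T$ and $g$ are strongly monotone.

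**Keywords:** general quasi variational inequality; inertial methods; projection operator; optimal rate; lower bounds

**Mathematics Subject Classification:** 49J40, 90C33, 90C60

## 1. Introduction

General quasi variational inequalities, introduced by Noor [2], involve two operators $T,g$ and a convex set $K(u)$ that moves with the unknown. The constraint is imposed on $g(u)$. The natural projection step therefore produces $g(u_{n+1})$, and one must either invert $g$ at every step or find an explicit substitute for the inversion.

Noor, Noor and Mohsen [1] analyzed an explicit four-step inertial method. Their Theorem 4.1 requires
$$2q+\upsilon+t_0<1,\tag{1.1}$$
where $q$ and $t_0$ are Lipschitz constants of $I-g$ and $I-\rho T$, and $\upsilon$ is that of $u\mapsto\Pi_{K(u)}w$. In particular, $q<1/2$. They also recall the notion of $g$-coercivity, which measures $T$ against $g$, although their convergence theorem does not use it. They leave open how the efficiency of their methods compares with that of others.

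Measuring $T$ against $g$ is classical in existence theory, see Goebel [3] and Pang and Yao [4]. The corresponding algorithms are usually implicit. Jungck's iteration [5] inverts $g$, and He [6] approximately solves a nonlinear equation at each step. D'Orazio et al. [7] treat hidden monotone problems with an inner loop, and their linear rate counts outer iterations. Smith and Jalilzadeh [8] avoid inversion, but they assume monotonicity or cocoercivity properties of the projection residual itself. For $g=I$, Nesterov and Scrimali [9] obtained linear convergence when $\upsilon$ is less than the inverse condition number of $T$.

Lower bounds for a single operator go back to Nemirovsky [10], and Park and Ryu [11] found the exact complexity of reducing the residual of a contraction. Products of condition numbers occur in lower bounds for bilinearly coupled saddle problems [12]. We do not know of an earlier exact rate for problems that are contractive only after the change of variable $g$.

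We obtain such a rate for a class that contains the problems satisfying (1.1) and allows every $q<1$. Theorem 4.1 gives the rate of a new inertial method, and Theorem 5.1 shows that no deterministic method has a better dimension-free rate on this class. Theorem 5.2 gives an exponential lower bound for deterministic methods that use only the residual. It covers the four-step method of [1] with any parameters, its versions with more steps, and the methods of [8].

Several of our tools come from earlier work. Applying operator inequalities to consecutive iterates is the idea behind the off-by-one constraints of Zhang et al. [13]. Differences of operator values also appear in the method of Malitsky and Tam [14]. Our lower bounds use Nemirovsky's resisting oracle [10] and the link between Krylov methods and Green functions [15].

## 2. Basic definitions and results

Let $H$ be a real Hilbert space and $T,g:H\to H$. Let $K(u)\subset H$ be nonempty, closed and convex for each $u\in H$. We seek $u\in H$ such that
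$$g(u)\in K(u),\qquad \langle Tu,\,w-g(u)\rangle\ge0\quad\forall w\in K(u).\tag{2.1}$$
Our operators $g$ are onto, so this is problem (2.1) of [1].

For $u,v\in H$, write $\Delta u=u-v$ and $\Delta f=f(u)-f(v)$. For nonempty closed convex sets $A,B$, put
$$D(A,B)=\sup_{w\in H}\|\Pi_Aw-\Pi_Bw\|,$$
where $\Pi$ is the metric projection. Assumption 2.1 of [1] says that $D(K(u),K(v))\le\upsilon\|\Delta u\|$.

**Definition 2.1.** Let $0\le q<1$ and $t,s\ge0$ with $t+s>0$. Problem (2.1), with a given $\rho>0$, belongs to the class $\mathcal P(q,t,s)$ if, for all $u,v\in H$,
$$\|\Delta u-\Delta g\|\le q\|\Delta u\|,\tag{2.2}$$
$$\|\Delta g-\rho\Delta T\|^2+D(K(u),K(v))^2\le t^2\|\Delta g\|^2+s^2\|\Delta u\|^2.\tag{2.3}$$

Define $a$, $b$ and $r$ by
$$a\pm b=\sqrt{t^2(1\pm q)^2+s^2},\qquad r=\frac{q+a}{1+b}.\tag{2.4}$$
Then
$$ab=qt^2,\qquad a^2+b^2=t^2(1+q^2)+s^2,\qquad a\ge t,\qquad a>0,\qquad 0\le b\le qt.\tag{2.5}$$
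The inequality $r<1$ means $a-b<1-q$, that is,
$$t^2+\frac{s^2}{(1-q)^2}<1.\tag{2.6}$$

### Special cases

Suppose that $D(K(u),K(v))\le\upsilon\|\Delta u\|$.

1. Under the hypotheses of [1, Theorem 4.1], we have $\|\Delta g-\rho\Delta T\|\le(q+t_0)\|\Delta u\|$. We may take $t=0$ and $s^2=(q+t_0)^2+\upsilon^2$. Then $r=q+s\le2q+\upsilon+t_0<1$.

2. Let (2.2) hold, and let $\langle\Delta T,\Delta g\rangle\ge\mu\|\Delta g\|^2$ and $\|\Delta T\|\le L\|\Delta g\|$, with $\mu>0$. For $\rho=\mu/L^2$ we may take $t^2=1-\mu^2/L^2$ and $s=\upsilon$. Condition (2.6) becomes $\upsilon<(1-q)\mu/L$. For $g=I$, this is the condition of [9].

3. Let $T$ and $g$ be $\eta$-Lipschitz, let $g$ be $\mu$-strongly monotone, and let $\langle\Delta T,\Delta g\rangle\ge\nu\|\Delta u\|^2$ with $\nu>0$. For linear operators, the last condition is $g$-coercivity. Replacing $(g,K)$ by $(\mu g/\eta^2,\mu K/\eta^2)$ does not change (2.1). For the rescaled problem and $\rho=\mu\nu/\eta^4$, we may take
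$$q^2=1-\mu^2/\eta^2,\qquad t^2=1-\nu^2/\eta^4,\qquad s=\mu\upsilon/\eta^2.$$

We need two elementary estimates.

**Lemma 2.1.** *For nonempty closed convex sets $A,B$ and $x,y\in H$,*
$$\|\Pi_Ax-\Pi_By\|^2\le\|x-y\|^2+D(A,B)^2.$$

*Proof.* Assume $\delta=D(A,B)<\infty$. Put $x'=\Pi_Ax$, $y'=\Pi_By$ and $w=(x-x')-(y-y')$. For $c>0$, let $x_c=x'+c(x-x')$ and $y_c=y'+c(y-y')$. Then $\Pi_Ax_c=x'$ and $\Pi_By_c=y'$. Since $\Pi_A$ is monotone,
$$0\le\langle x'-\Pi_Ay_c,\,x_c-y_c\rangle\le\langle x'-y',\,x_c-y_c\rangle+\delta\|x_c-y_c\|.$$
Dividing by $c$ and letting $c\to\infty$ gives $\langle x'-y',w\rangle\ge-\delta\|w\|$. Hence
$$\|x-y\|^2\ge\|x'-y'\|^2-2\delta\|w\|+\|w\|^2\ge\|x'-y'\|^2-\delta^2.\qquad\square$$

**Lemma 2.2.** *If $e,p\in H$ and $\|p\|\le\|e\|$, then*
$$\|ap-be\|^2\le t^2\|e-qp\|^2+s^2\|e\|^2\le\|ae-bp\|^2.$$

*Proof.* By (2.5), the middle term exceeds the left one by $(a^2-q^2t^2)(\|e\|^2-\|p\|^2)$. The right term exceeds the middle one by $(q^2t^2-b^2)(\|e\|^2-\|p\|^2)$. Both quantities are nonnegative. $\square$

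## 3. Inertial projection methods

Put
$$h(u)=\Pi_{K(u)}[g(u)-\rho Tu],\qquad R=g-h,\qquad F=I-R.$$
We call $R$ the *residual*. The characterization of the projection gives the following standard equivalence.

**Lemma 3.1** ([1, Lemma 3.1]). *A point $u$ solves (2.1) if and only if $R(u)=0$.*

The method analyzed in [1] can be written in terms of $F$ alone.

**Algorithm 3.1** ([1, Algorithm 3.9]). Given $u_0,u_1$, compute
$$\begin{aligned}\omega_n&=u_n-\Theta_n(u_n-u_{n-1}),& x_n&=(1-\gamma_n)u_n+\gamma_nF(\omega_n),\\ y_n&=(1-\beta_n)u_n+\beta_nF(x_n),& u_{n+1}&=(1-\alpha_n)u_n+\alpha_nF(y_n).\end{aligned}$$

The residual need not be monotone under (2.6). For example, take $K=H=\mathbb C$, $\rho=1$, $g(u)=zu$ and $Tu=z^2u$, where $|z-1|\le q<1$ and $|\arg z|>\pi/4$. This problem lies in $\mathcal P(q,q,0)$, and $R=T$.

The next method also uses the value $g(u_n)$, which has already been computed in forming $R(u_n)$.

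**Algorithm 3.2.** Given $u_0\in H$, put $u_{-1}=u_0$ and compute, for $n\ge0$,
$$u_{n+1}=u_n-\alpha R(u_n)+\Theta\big[(u_n-g(u_n))-(u_{n-1}-g(u_{n-1}))\big],$$
where
$$\alpha=\frac{a-qb}{a(1+b)^2},\qquad\Theta=\frac{r^2t^2}{a^2}.$$

Each step uses one value of $T$, one value of $g$ and one projection.

## 4. Convergence analysis

**Theorem 4.1.** *Suppose that*

**i.** *problem (2.1) belongs to $\mathcal P(q,t,s)$;*

**ii.** *condition (2.6) holds.*

*Then (2.1) has a unique solution $u^*$, and Algorithm 3.2 satisfies*
$$\|u_n-u^*\|\le\min\{2n+1,\,C_0\}\;r^n\,\|u_0-u^*\|,\qquad C_0=\frac{(a+b)r}{ar-b}.\tag{4.1}$$

*Proof.* We first replace $g$ by a suitable average of $g$ and $I$. Put
$$\theta=\frac{t^2}{a^2}\in[0,1],\qquad\lambda=\theta q=\frac ba,\qquad G=I-\theta(I-g),\qquad c=\frac{1-\lambda^2}{1-q\lambda}.$$
Then $I-G$ is a $\lambda$-contraction.

Fix $u,v$ and write $e=\Delta u$. By (2.2), $\Delta g=e-qp$ for some $p$ with $\|p\|\le\|e\|$, and then $\Delta G=e-\lambda p$. Lemma 2.1, (2.3) and Lemma 2.2 give
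$$\|\Delta h\|\le\|ae-bp\|=a\|\Delta G\|.$$
Expanding shows that
$$(1-q\lambda)\Delta G-(1-\lambda^2)\Delta g=(q-\lambda)(p-\lambda e),$$
$$\|\Delta G\|^2-\|p-\lambda e\|^2=(1-\lambda^2)(\|e\|^2-\|p\|^2)\ge0.$$
These three relations yield
$$\|\Delta G-c\Delta R\|\le\tau\|\Delta G\|,\qquad\tau=\frac{q-\lambda+a(1-\lambda^2)}{1-q\lambda}>0.\tag{4.2}$$
We have $\lambda+\tau=c(q+a)$ and $1+\lambda\tau=c(1+b)$, so
$$r=\frac{\lambda+\tau}{1+\lambda\tau}.$$
Since $r<1$ and $\lambda<1$, it follows that $\tau<1$ and $\lambda<r$.

By Banach's theorem, $G$ is a bijection. By (4.2), the map $y\mapsto y-cR(G^{-1}y)$ is a $\tau$-contraction. Hence $R$ has exactly one zero $u^*$, as in Goebel's argument [3].

Now put $\gamma=(1-\lambda^2)/(1+\lambda\tau)^2$. Direct substitution gives
$$\alpha=\gamma c,\qquad\Theta=r^2\theta,\qquad\gamma=\frac{1-\lambda r}{1+\lambda\tau},\qquad\gamma(1-\tau^2)=1-r^2.\tag{4.3}$$
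Define
$$x_n=G(u_n)-G(u^*),\qquad f_n=cR(u_n),\qquad d_n=u_n-u_{n-1},\qquad w_n=d_n-(x_n-x_{n-1}).$$
The vector $w_n$ is the increment of $I-G$ between $u_{n-1}$ and $u_n$. Thus $w_n=\lambda v_n$ for some $v_n$ with $\|v_n\|\le\|d_n\|$. Algorithm 3.2 reads
$$d_{n+1}=r^2w_n-\gamma f_n=\lambda r\,(rv_n)+(1-\lambda r)\,\frac{-f_n}{1+\lambda\tau}.$$
The right side is a convex combination. By convexity of the squared norm,
$$\begin{aligned}(1+\lambda\tau)\|d_{n+1}\|^2&\le r^2\lambda(\lambda+\tau)\|v_n\|^2+\gamma\|f_n\|^2\\&\le r^2\|w_n\|^2+r^2\lambda\tau\|d_n\|^2+\gamma\|f_n\|^2.\end{aligned}\tag{4.4}$$
Applying (4.2) to $u_n$ and $u^*$ gives $\|x_n-f_n\|\le\tau\|x_n\|$. By (4.3), this implies
$$\gamma\big(\|f_n\|^2-2\langle x_n,f_n\rangle\big)\le-(1-r^2)\|x_n\|^2.\tag{4.5}$$

Consider
$$z_n=x_{n-1}+d_n=x_n+w_n,\qquad V_n=\|z_n\|^2+\lambda\tau\|d_n\|^2.$$
From (4.4) and (4.5),
$$\begin{aligned}V_{n+1}&=\|x_n\|^2+2\langle x_n,\,r^2w_n-\gamma f_n\rangle+(1+\lambda\tau)\|d_{n+1}\|^2\\&\le r^2\big(\|x_n\|^2+2\langle x_n,w_n\rangle+\|w_n\|^2+\lambda\tau\|d_n\|^2\big)=r^2V_n.\end{aligned}$$

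Finally, let $e_n=u_n-u^*$. Since $V_0=\|x_0\|^2$, we have $\|z_n\|\le(1+\lambda)r^n\|e_0\|$. The identity $e_n=z_n+(e_{n-1}-x_{n-1})$ gives
$$r^{-n}\|e_n\|\le(1+\lambda)\|e_0\|+\frac\lambda r\,r^{-(n-1)}\|e_{n-1}\|.$$
Since $\lambda<r<1$ and $C_0=(1+\lambda)/(1-\lambda/r)$, both bounds in (4.1) follow by induction. $\square$

If $s=0$, then $a=t$ and $b=qt$. This case includes general variational inequalities on a fixed set with $\|\Delta g-\rho\Delta T\|\le t\|\Delta g\|$.

**Corollary 4.1.** *Let $0\le q<1$ and $0<t<1$. On $\mathcal P(q,t,0)$, the parameters of Algorithm 3.2 are*
$$r=\frac{q+t}{1+qt},\qquad\alpha=\frac{1-q^2}{(1+qt)^2},\qquad\Theta=r^2,$$
*and (4.1) holds with $C_0=(q+t)/(t(1-q))$.*

No condition links $q$ and $t$ here, and $1-r=(1-q)(1-t)/(1+qt)$.

**Remark 4.1.** Condition (2.6) is sharp. If it fails, the problem with $H=K(u)=\mathbb R$, $g(u)=(1-q)u$ and $Tu=1$ belongs to $\mathcal P(q,t,s)$ and has no solution.

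## 5. Lower bounds

**Definition 5.1.** A *method with $n$ calls* is a deterministic procedure that knows the parameters of the class, chooses $n$ points adaptively, and returns a point $\hat u$. At each chosen point $v$, it receives $Tv$, $g(v)$ and the whole set $K(v)$.

A *residual method* instead chooses a point $v$ and a number $\rho'>0$ at each call, and receives only $g(v)-\Pi_{K(v)}[g(v)-\rho'Tv]$.

The chosen points need not lie in the span of earlier answers. We measure the initial error from $u_0=0$. Algorithm 3.2 makes one call per step. Algorithm 3.1 is a residual method with three calls per step.

The next lemma is a form of Nemirovsky's resisting oracle [10]. Let $X$ be a separable real Hilbert space, $M$ a bounded linear operator on $X$, and $x^*\in X$. For a linear isometry $W:X\to\ell^2$, put
$$M_W=WMW^*+I-WW^*,\qquad A_W(v)=M_W(v-Wx^*).$$

**Lemma 5.1.** *Suppose a deterministic procedure evaluates $A_W$ at adaptively chosen points $v_0,\dots,v_{n-1}$ and returns $v_n$. Then there are an isometry $W$ and a real polynomial $p$, with $\deg p\le n$ and $p(0)=1$, such that*
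$$\|v_n-Wx^*\|\ge\|p(M)x^*\|.$$

*Proof.* Let $X_0=\{0\}$ and $X_j=\operatorname{span}\{Mx^*,\dots,M^jx^*\}$. Suppose that $W$ is defined on $X_j$ and that $v_0,\dots,v_j$ have been chosen. Put $\xi_j=(W|_{X_j})^*v_j\in X_j$.

If $j<n$, extend $W$ by mapping $X_{j+1}\ominus X_j$ isometrically into the orthogonal complement of $WX_j+\operatorname{span}\{v_0,\dots,v_j\}$. Give the answer
$$v_j+W(M\xi_j-\xi_j-Mx^*).$$
It is defined because the argument of $W$ lies in $X_{j+1}$, and it determines $v_{j+1}$. If $j=n$, extend $W$ to all of $X$ in the same way.

For the final isometry, $W(X_j^\perp)\perp v_j$, so $W^*v_j=\xi_j$ for every $j$. Hence every answer equals $A_W(v_j)$. Moreover, $\|v_n-Wx^*\|\ge\|\xi_n-x^*\|$, and $x^*-\xi_n$ has the form $p(M)x^*$. $\square$

**Theorem 5.1.** *Assume (2.6). For every method with $n$ calls, there is a problem in $\mathcal P(q,t,s)$ on $H=\ell^2\oplus\ell^2$, with affine $T,g$ and solution $u^*\ne0$, such that*
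$$\|\hat u-u^*\|\ge r^n\|u^*\|.$$
*For any prescribed $\varphi\in[0,\pi/2]$, the two terms on the left of (2.3) can be taken to be at most $\cos^2\varphi$ and $\sin^2\varphi$ times its right side. In particular, $K$ can be taken fixed.*

*Proof.* Let $S$ be the right shift on $X=\ell^2$. Take $M=I-rS$ and $x^*=(1,r,r^2,\dots)$, so that $Mx^*=(1,0,0,\dots)$. If $\deg p\le n$ and $p(0)=1$, then $p(M)x^*$ agrees with $x^*$ outside the first $n$ coordinates. Hence
$$\|p(M)x^*\|\ge r^n\|x^*\|.\tag{5.1}$$

The affine map $\Phi=(I-A_W)/r$ has linear part $WSW^*$, so it is nonexpansive. Let $J:\ell^2\to H$ be the isometry $Jx=(x\cos\varphi,\,x\sin\varphi)$. Define
$$\psi(u)=a\Phi(J^*u)-bJ^*u,\qquad g(u)=u-qJ\Phi(J^*u),$$
$$\rho Tu=g(u)-(\psi(u)\cos\varphi,\,0),\qquad K(u)=\ell^2\times\{\psi(u)\sin\varphi\}.$$
Then (2.2) holds. The two terms on the left of (2.3) are $\|\Delta\psi\|^2\cos^2\varphi$ and $\|\Delta\psi\|^2\sin^2\varphi$. Apply Lemma 2.2 to the vectors $J^*\Delta u$ and $\Phi(J^*u)-\Phi(J^*v)$. It gives
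$$\|\Delta\psi\|^2\le t^2\|J^*\Delta g\|^2+s^2\|J^*\Delta u\|^2\le t^2\|\Delta g\|^2+s^2\|\Delta u\|^2.$$
This proves (2.3), with the stated division.

Since $h=J\psi$, we have
$$R(Jx)=J\big[(1+b)x-(q+a)\Phi(x)\big]=(1+b)JA_W(x).$$
Thus $u^*=JWx^*$. A call at $v$ can be answered from the single value $A_W(J^*v)$. Apply Lemma 5.1 to the procedure that simulates the method and returns $J^*\hat u$. By (5.1), for some $W$,
$$\|\hat u-u^*\|\ge\|J^*\hat u-Wx^*\|\ge r^n\|u^*\|.\qquad\square$$

The best worst-case relative error after $n$ calls therefore lies between $r^n$ and $C_0r^n$.

**Remark 5.1.** Subclasses may admit better rates. Consider the class described by the three constants in (1.1), and suppose that
$$0<r_0:=\sqrt{(q+\upsilon)^2+t_0^2}<1.$$
The same tools show that its optimal rate is $r_0$.

For the upper bound, write $F(u)=\Pi_{K(u)+u-g(u)}[u-\rho Tu]$. We have $D(A+x,A)\le\|x\|$ because $I-\Pi_A$ is nonexpansive. Hence the translated sets are $(q+\upsilon)$-Lipschitz with respect to $D$, and $F$ is an $r_0$-contraction by Lemma 2.1.

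For the lower bound, repeat the last proof with $r=r_0$, $\cos\varphi=t_0/r_0$, $\chi=\Phi\circ J^*$ and
$$g(u)=u-(0,q\chi(u)),\qquad\rho Tu=u-(t_0\chi(u),0),\qquad K(u)=\ell^2\times\{\upsilon\chi(u)\}.$$
Here $R(Jx)=JA_W(x)$. On this class, the plain iteration $u_{n+1}=F(u_n)$ is thus already optimal per call.

The situation changes when $T$ is measured against $g$. For $0<q<1$, put
$$\sigma=\sqrt{1-q^2},\qquad\beta=\operatorname{artanh}\sigma,\qquad Q=e^{-\pi^2/(2\beta)},\qquad k(q)=\prod_{j=1,3,5,\dots}\left(\frac{1-Q^j}{1+Q^j}\right)^4.$$
The number $k(q)$ is the complementary elliptic modulus with nome $Q$. As $q\to1$, we have $1/\beta=1/\sigma+O(\sigma)$, and so
$$\log\frac1{k(q)}=8\sum_{j=1,3,5,\dots}\operatorname{artanh}(Q^j)\sim8\exp\left(-\frac{\pi^2}{2\sqrt{1-q^2}}\right).\tag{5.2}$$

**Lemma 5.2.** *There is a probability measure $\omega$ on the circle $|z-1|=q$ such that*
$$\int|p(z^2)|^2\,d\omega\ge k(q)^{2n}$$
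*for every polynomial $p$ with $\deg p\le n$ and $p(0)=1$.*

*Proof.* Let $\Omega$ be the Riemann sphere with the discs $|z\pm1|\le q$ removed. Let $\Gamma$ be its Green function with pole at infinity. The map $z\mapsto(z-\sigma)/(z+\sigma)$ sends $\Omega$ onto the annulus $e^{-\beta}<|\zeta|<e^\beta$, with $\infty\mapsto1$ and $0\mapsto-1$.

The exponential map covers this annulus by the strip $|\operatorname{Re}\xi|<\beta$. The Green function of the strip with pole at $0$ is $-\log|\tan(\pi\xi/(4\beta))|$. The sum of its translates by $2\pi i\mathbb Z$ converges geometrically and gives the Green function of the annulus. Evaluating at $\xi=i\pi$, we obtain
$$\Gamma(0)=-2\sum_{j=1,3,5,\dots}\log\tanh\frac{j\pi^2}{4\beta}=-\frac12\log k(q).$$

The function $\log|p(z^2)|-2n\Gamma(z)$ is subharmonic and bounded above on $\Omega\setminus\{\infty\}$, so it extends subharmonically to $\Omega$. Let $\omega_0$ be the harmonic measure of $\Omega$ at $0$. Since $\Gamma=0$ on $\partial\Omega$, subharmonicity and Jensen's inequality give
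$$-2n\Gamma(0)\le\int\log|p(z^2)|\,d\omega_0\le\frac12\log\int|p(z^2)|^2\,d\omega_0.$$
To obtain $\omega$, move the mass on the left circle to the right circle by $z\mapsto-z$. $\square$

**Theorem 5.2.** *Let $0<q<1$ and $m=(1-q^2)/8$. For every residual method with $n$ calls, there is a problem of each of the following two kinds, with affine $T,g$ and a unique solution $u^*\ne0$, such that*
$$\|\hat u-u^*\|\ge k(q)^n\|u^*\|.$$

**i.** *The problem belongs to $\mathcal P(q,q,0)$ with $\rho=1$, and $K(u)=H=\ell^2$.*

**ii.** *$H=\ell^2\oplus\ell^2$ and $K(u)=\ell^2\times\{0\}$. Both $T$ and $g$ are $4$-Lipschitz and $(m/3)$-strongly monotone, and $\langle\Delta T,\Delta g\rangle\ge(m^3/3)\|\Delta u\|^2$.*

*Proof.* Regard $X=L^2(\omega;\mathbb C)$ as a real Hilbert space. Let $Z$ be multiplication by $z$, and take $M=Z^2$ and $x^*=1$. Put
$$B=WZW^*+I-WW^*,\qquad y^*=Wx^*.$$
Then $\|I-B\|\le q$ and $A_W(y)=B^2(y-y^*)$. By Lemmas 5.1 and 5.2, for each deterministic procedure using $n$ values of $A_W$, there is a $W$ for which its output $\tilde y$ satisfies
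$$\|\tilde y-y^*\|\ge k(q)^n\|y^*\|.\tag{5.3}$$

**i.** Take $g=B$ and $T=A_W$. Since $\Delta g-\Delta T=(I-B)\Delta g$, the problem belongs to $\mathcal P(q,q,0)$. Its solution is $y^*$, and its residual with step $\rho'$ is $\rho'A_W$. Hence (5.3) applies.

**ii.** We place $B^2$ in the components of $T$ and $g$ that the residual sees, and choose the other components to produce strong monotonicity.

Let $C=B/4$. Then $\|C\|\le1/2$, $\|I-C\|\le1$ and $\|2I-C\|\le2$. Expanding $\|y-By\|^2\le q^2\|y\|^2$ gives
$$\langle Cy,y\rangle\ge2\|Cy\|^2+m\|y\|^2.$$
The same inequality holds for $C^*$. Therefore
$$\langle Cy,y\rangle\ge2\|Cy\|\,\|C^*y\|+m\|y\|^2,\qquad\|Cy\|\ge m\|y\|.\tag{5.4}$$

For $u=(x,y)$, write $d=y-x$ and define the linear maps
$$g(u)=\big(Cy-(I-C^*)d,\ d\big),$$
$$T_0u=\big(C^2y-d,\ (C+C^2-C^3)y+(I+C^{*2})d\big).$$
Put $u^*=(y^*,y^*)$ and $Tu=T_0(u-u^*)$. In the following inner products, the terms containing both $y$ and $d$ cancel. By (5.4),
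$$\begin{aligned}\langle g(u),u\rangle&=\langle Cy,y\rangle+\langle(I-C)d,d\rangle\ge m\|y\|^2+\tfrac12\|d\|^2,\\ \langle T_0u,u\rangle&=\langle Cy,y\rangle+\langle(2I-C)Cy,\,C^*y\rangle+\|d\|^2\ge m\|y\|^2+\|d\|^2,\\ \langle T_0u,g(u)\rangle&=\langle C^2y,Cy\rangle+\langle(2I-C+C^2)d,d\rangle\ge m^3\|y\|^2+\|d\|^2.\end{aligned}$$
Since $\|u\|^2\le3(\|y\|^2+\|d\|^2)$, the three monotonicity claims follow. The bounds $\|y\|\le\|u\|$ and $\|d\|\le\sqrt2\|u\|$ give $\|g\|\le4$ and $\|T_0\|\le4$.

The residual with step $\rho'$ is
$$\Big(\rho'\big(\tfrac1{16}A_W(y)-d\big),\ d\Big).$$
Its only zero is $u^*$, and each call needs one value of $A_W$. If the method returns $\hat u=(\hat x,\hat y)$, apply (5.3) to $\tilde y=(\hat x+\hat y)/2$. Since $\|\hat u-u^*\|\ge\sqrt2\|\tilde y-y^*\|$ and $\|u^*\|=\sqrt2\|y^*\|$, the result follows. $\square$

**Corollary 5.1.** *As $q\to1$, a residual method that halves the error on every problem of kind i, or on every problem of kind ii, needs at least*
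$$\Big(\frac{\log2}{8}+o(1)\Big)\exp\left(\frac{\pi^2}{2\sqrt{1-q^2}}\right)$$
*calls. Algorithm 3.2 needs $O\big((1-q)^{-2}\log\frac1{1-q}\big)$ calls for kind i. After the rescaling in special case 3, it needs $O\big((1-q)^{-8}\log\frac1{1-q}\big)$ calls for kind ii.*

*Proof.* The lower bound follows from Theorem 5.2 and (5.2). The bound for kind i follows from Corollary 4.1. For kind ii, special case 3 with $\eta=4$, $\mu=m/3$ and $\nu=m^3/3$ gives a class $\mathcal P(q',t',0)$. Here $1-q'$ has order $m^2$ and $1-t'$ has order $m^6$, and Corollary 4.1 applies again. $\square$

**Remark 5.2.** For $q=t=0.99$ and $s=0$, Algorithm 3.2 halves the error within $1.2\times10^5$ calls. Every residual method needs more than $10^{14}$ calls in the worst case. Rescaling $g$ does not help residual methods in either example of Theorem 5.2, since each residual is still determined by one value of $A_W$.

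## 6. Conclusions

Under the sharp condition (2.6), the optimal linear rate per call on $\mathcal P(q,t,s)$ is $(q+a)/(1+b)$. It is attained with one projection per step by applying inertia to $u-g(u)$. On $\mathcal P(q,q,0)$ with $q$ near $1$, no choice of parameters or number of steps makes Algorithm 3.1 competitive in the worst case, because the residual conceals the values of $g$.

Our lower bounds concern deterministic methods in infinite-dimensional spaces, and they do not cover methods that are given $g^{-1}$. We have not determined the best rate of residual methods on nonlinear problems, or the best rates when evaluations of $T$ and $g$ are counted separately.
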